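\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\atm}{\mathit{Atm}}
\newcommand{\dec}{\mathit{Dec}}
\newcommand{\val}{\mathit{Val}}
\renewcommand{\phi}{\varphi}
\newcommand{\BI}{\Box_{\mathtt{I}}}
\newcommand{\BF}{\Box_{\mathtt{F}}}
\newcommand{\RI}{\sim_{\BI}}
\newcommand{\RF}{\sim_{\BF}}
\newcommand{\RB}{\sim_{\blacksquare}}
\newcommand{\tv}[1]{\mathsf{t}(#1)}
\newcommand{\cn}[1]{\mathsf{cn}_{#1}}
\newcommand{\plc}{\mathsf{PLC}}
\newcommand{\wplc}{\mathsf{WPLC}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\ax}[1]{\textbf{#1}}

\begin{document}
\title{A Direct Completeness Proof for the Logic of ``Black Box'' Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Direct Completeness for ``Black Box'' Classifiers}
\institute{}
\maketitle

\begin{abstract}
Liu and Lorini model a black box classifier by a set of functions on a common set of input instances. They axiomatize the resulting modal logic by a system $\plc$ for finitely many input variables, and by a system $\wplc$ for countably infinitely many. We give one short, self-contained proof of both completeness theorems. Instances and classifiers are indexed by pairs made of a maximal consistent set and a bit, and a comparison of the two bits tells which set is true where. The proof needs no intermediate semantics, filtration or quotient, and it has a single induction on formulas. It does not assume the completeness of the product logic $\mathrm{S5}^2$. As applications, we recover the NEXPTIME upper bound for satisfiability and the equivalence with the Kripke semantics.
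\end{abstract}

\section{Introduction}

A classifier with binary inputs maps sets of features to decisions. When it is fully known, its properties and the explanations of its decisions can be expressed with an S5 modality over input instances \cite{LLunified}. To treat a classifier that is only partly known, Liu and Lorini \cite{LL} add a second modality, over the functions that an agent considers possible. Their structures are called multi-classifier models (MCMs). Their main result is that validity in MCMs is axiomatized by the logic $\plc$ if the set of input variables is finite, and by the weaker logic $\wplc$ if it is countably infinite \cite[Corollaries 1 and 2]{LL}.\footnote{Numbering and comments refer to the arXiv version of \cite{LL}.}

The difficulty is the following. Maximal consistent sets fall into rows, which ought to be classifiers, and columns, which ought to be instances. In an MCM an instance and a classifier determine the truth of every formula, but a row and a column may share many maximal consistent sets. In the infinite-variable case, the argument of \cite{LL} builds a canonical Kripke model, filtrates it, changes its valuation and takes two quotients, with a separate preservation argument for each step. Moreover, the change of valuation does not work as written, for the very reason just given (see Section~\ref{sec:kripke}).

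Another route goes through the theorem that $\mathrm{S5}^2$ is the logic of two commuting S5 modalities \cite{Seg}. This moves the difficulty into the proof of that theorem, where a frame with rows and columns has to be exhibited as a bounded morphic image of a product. The usual methods are a step-by-step construction over a countable frame \cite{GKWZ}, or covering the row-column intersections separately by blocks of matching sizes, such as Latin squares (see \cite{Bez} and \cite[Section 4]{HKKM}). The construction closest to ours comes from game theory. To realize given sets of outcomes as the rows and columns of a matrix, van Benthem, Bezhanishvili and Enqvist \cite[Theorem 4]{BBE} index one player's strategies by a set, an outcome and a bit. The other player's strategies are certain functions on these triples, and they prove that enough such functions exist. Their theorem is generalized in \cite{CJA}.

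Our idea is to give a bit to \emph{both} sides. An instance and a classifier each propose a maximal consistent set and show a bit. As in the game of matching pennies, the instance has priority if the bits agree, and the classifier if they differ. Either side can gain priority against any fixed opponent, so every maximal consistent set appears wherever it is needed (Figure~\ref{fig:bits}). A definition with three cases thus replaces the limit construction, the blocks or the function space. It works for any number of maximal consistent sets, and an MCM can be read off from it directly.

\begin{figure}[t]
\centering
$\begin{array}{c|cc|cc}
 & \ (u,0)\ & \ (v,0)\ & \ (u,1)\ & \ (v,1)\ \\ \hline
(u,0)\ & u & v & u & u\\
(v,0)\ & u & v & v & v\\ \hline
(u,1)\ & u & u & u & v\\
(v,1)\ & v & v & u & v
\end{array}$
\caption{Two worlds $u,v$ sharing a row and a column are spread over four instances (top) and four classifiers (left). Each instance and each classifier sees both worlds.}
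\label{fig:bits}
\end{figure}

Several ingredients are borrowed. Indexing copies by a world and a bit comes from \cite{BBE}. Letting the numbers announced by the players determine who chooses the outcome is a familiar device, used for instance in \cite{Pauly}. Copies also serve to keep requests for witnesses apart in two-variable logic \cite{GKV}. Separating instances by unused variables comes from \cite{LL,LLunified}, and Lemma~\ref{lem:can} is textbook material \cite{BRV}. Our contribution is the symmetric construction of Lemma~\ref{lem:bits} and the direct proof that it makes possible.

Section~\ref{sec:lang} recalls the language and its models. Section~\ref{sec:compl} contains the axiomatics and the entire completeness proof. Section~\ref{sec:app} derives further results of \cite{LL} from the construction.

\section{Language and Semantics}\label{sec:lang}

We follow the definitions of \cite{LL}. Fix a finite or countably infinite set $\atm_0$ of input variables and a finite set $\val$ of output values. The set of decision atoms is $\dec=\{\tv{x}:x\in\val\}$. With $p\in\atm_0$ and $x\in\val$, the formulas of the language $\mathcal{L}$ are
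\[
\phi ::= p \mid \tv{x} \mid \neg\phi \mid \phi\wedge\phi \mid \BI\phi \mid \BF\phi .
\]
Throughout, $\blacksquare$ stands for either $\BI$ or $\BF$.

\begin{definition}[Multi-classifier model]
An MCM is a pair $\Gamma=(S,\Phi)$, where $S\subseteq 2^{\atm_0}$ is a set of instances and $\Phi\subseteq\val^S$ is a set of classifiers.
\end{definition}

\begin{definition}[Satisfaction relation]
For $s\in S$ and $f\in\Phi$, the Boolean connectives are interpreted classically, and
\begin{align*}
(\Gamma,s,f)\models p &\iff p\in s,\\
(\Gamma,s,f)\models \tv{x} &\iff f(s)=x,\\
(\Gamma,s,f)\models \BI\phi &\iff (\Gamma,s',f)\models\phi \text{ for all } s'\in S,\\
(\Gamma,s,f)\models \BF\phi &\iff (\Gamma,s,f')\models\phi \text{ for all } f'\in\Phi.
\end{align*}
\end{definition}

Relative to the class $\mathbf{MCM}$ of all MCMs, a formula is \emph{satisfiable} if it holds at some such triple, and \emph{valid} if it holds at all of them.

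\section{Axiomatics and Completeness}\label{sec:compl}

We first recall the two logics. We then arrange maximal consistent sets in rows and columns, spread them over a square table, and read that table as an MCM.

\subsection{The Two Logics}

When $\atm_0$ is finite and $Y\subseteq\atm_0$, let $\cn{Y}$ abbreviate $\bigwedge_{p\in Y}p\wedge\bigwedge_{p\in\atm_0\setminus Y}\neg p$.

\begin{definition}[Logics $\plc$ and $\wplc$]
For finite $\atm_0$, the logic $\plc$ consists of the propositional tautologies, modus ponens and the principles of Table~\ref{tab:ax}. For infinite $\atm_0$, the logic $\wplc$ consists of the same principles except \ax{Funct}.
\end{definition}

\begin{table}[ht]
\small
\begin{align}
&\big(\blacksquare\phi\wedge\blacksquare(\phi\to\psi)\big)\to\blacksquare\psi \tag{\ax{K}}\\
&\blacksquare\phi\to\phi \tag{\ax{T}}\\
&\blacksquare\phi\to\blacksquare\blacksquare\phi \tag{\ax{4}}\\
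&\neg\blacksquare\phi\to\blacksquare\neg\blacksquare\phi \tag{\ax{5}}\\
&\BF\BI\phi\leftrightarrow\BI\BF\phi \tag{\ax{Comm}}\\
&\textstyle\bigvee_{x\in\val}\tv{x} \tag{\ax{AtLeast}}\\
&\tv{x}\to\neg\tv{y}\quad\text{for } x\neq y \tag{\ax{AtMost}}\\
&\big(\cn{Y}\wedge\tv{x}\big)\to\BI\big(\cn{Y}\to\tv{x}\big) \tag{\ax{Funct}}\\
&p\to\BF p,\qquad \neg p\to\BF\neg p \tag{\ax{Indep}}\\
&\text{from }\phi\text{ infer }\blacksquare\phi \tag{\ax{Nec}}
\end{align}
\caption{The axioms and the necessitation rule of \cite{LL}}
\label{tab:ax}
\end{table}

From now on, provability ($\vdash$) and consistency refer to $\plc$ if $\atm_0$ is finite and to $\wplc$ otherwise.

\subsection{Rows and Columns}

By Lindenbaum's lemma, every consistent set of formulas extends to a maximal consistent one. We call maximal consistent sets \emph{worlds}, and write $u\RB v$ if $\{\psi:\blacksquare\psi\in u\}\subseteq v$. The following facts are standard, but we include their proof.

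\begin{lemma}\label{lem:can}
\begin{enumerate}
\item[(a)] $\blacksquare\psi\in u$ if and only if $\psi\in v$ for all $v$ with $u\RB v$.
\item[(b)] $\RI$ and $\RF$ are equivalence relations.
\item[(c)] ${\RI}\circ{\RF}={\RF}\circ{\RI}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) One direction is the definition. If $\blacksquare\psi\notin u$, then the set $\{\chi:\blacksquare\chi\in u\}\cup\{\neg\psi\}$ is consistent by \ax{K} and \ax{Nec}. Any world $v$ extending it has $u\RB v$ and $\psi\notin v$.

(b) By \ax{T}, $\RB$ is reflexive, so it suffices to show that it is Euclidean. Let $u\RB v$, $u\RB v'$ and $\blacksquare\psi\in v$. If $\neg\blacksquare\psi$ were in $u$, it would be in $v$ by \ax{5}. Hence $\blacksquare\psi\in u$ and $\psi\in v'$. Thus $v\RB v'$.

(c) Let $u\RI z\RF v$, and suppose that
\[
\Delta=\{\alpha:\BF\alpha\in u\}\cup\{\neg\BI\beta:\beta\notin v\}
\]
is inconsistent. Then $\vdash\bigwedge_k\alpha_k\to\bigvee_l\BI\beta_l$ for finitely many formulas with $\BF\alpha_k\in u$ and $\beta_l\notin v$. Put $\beta=\bigvee_l\beta_l$, so that $\beta\notin v$. By \ax{K} and \ax{Nec} we get $\vdash\bigwedge_k\alpha_k\to\BI\beta$, and then $\BF\BI\beta\in u$. By \ax{Comm}, $\BI\BF\beta\in u$. So $\BF\beta\in z$ and $\beta\in v$, a contradiction. Hence $\Delta$ extends to a world $z'$, and $u\RF z'\RI v$. This proves one inclusion, and taking converse relations gives the other.\qed
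\end{proof}

For the construction, fix a consistent formula $\phi$ and a world $w_0$ containing it. The composition of two commuting equivalence relations is an equivalence relation that includes both. Let $W$ be the class of $w_0$ under ${\RI}\circ{\RF}$. For $w\in W$, let $\row(w)$ be its $\RI$-class and $\col(w)$ its $\RF$-class. These are subsets of $W$. Since any two members of $W$ are related by the composition,
\begin{equation}\label{eq:meet}
\col(u)\cap\row(v)\neq\emptyset\qquad\text{for all }u,v\in W.
\end{equation}

\subsection{Two Copies of Each World}\label{sec:bits}

We come to the key step. Let $A=W\times\{0,1\}$. For $a=(u,i)$ and $b=(v,j)$ in $A$, define
\[
h(a,b)=
\begin{cases}
u & \text{if } i=j \text{ and } u\in\row(v),\\
v & \text{if } i\neq j \text{ and } v\in\col(u),\\
\text{any element of }\col(u)\cap\row(v)\quad & \text{otherwise.}
\end{cases}
\]
The last choice is possible by \eqref{eq:meet}. In all three cases, $h(a,b)\in\col(u)\cap\row(v)$.

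\begin{lemma}\label{lem:bits}
For all $a,b\in A$,
\[
\{h(a',b):a'\in A\}=\row(h(a,b))\quad\text{and}\quad
\{h(a,b'):b'\in A\}=\col(h(a,b)).
\]
\end{lemma}

\begin{proof}
Let $a=(u,i)$ and $b=(v,j)$. The right-hand sides are $\row(v)$ and $\col(u)$, and they include the left-hand sides by the observation above. Conversely, each $w\in\row(v)$ equals $h((w,j),b)$, and each $w\in\col(u)$ equals $h(a,(w,1-i))$.\qed
\end{proof}

\subsection{The Canonical Multi-classifier Model}\label{sec:model}

We now make $h(a,b)$ describe what is true of an instance $s_a$ and a classifier $f_b$. Choose a set $X\subseteq\atm_0$ and sets $N_a\subseteq\atm_0\setminus X$, for $a\in A$, as follows.
\begin{itemize}
\item[-] \emph{Finite-variable case.} Let $X=\atm_0$ and $N_a=\emptyset$.
\item[-] \emph{Infinite-variable case.} Let $X$ be the set of input variables occurring in $\phi$, and let the sets $N_a$ be pairwise distinct. This is possible because $\atm_0\setminus X$ has $2^{\aleph_0}$ subsets, while $|A|\leq 2^{\aleph_0}$, worlds being subsets of the countable set $\mathcal{L}$.
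\end{itemize}

\begin{definition}[Canonical MCM]
For $a=(u,i)\in A$ and $b\in A$, put
\[
s_a=(u\cap X)\cup N_a,\qquad
f_b(s_a)=\text{the value $x$ such that }\tv{x}\in h(a,b).
\]
Let $\Gamma=(\{s_a:a\in A\},\{f_b:b\in A\})$.
\end{definition}

By \ax{Indep}, worlds in one column contain the same input variables. Therefore
\begin{equation}\label{eq:atoms}
s_a\cap X=h(a,b)\cap X\qquad\text{for all }a,b\in A.
\end{equation}

\begin{lemma}\label{lem:wd}
Each $f_b$ is a well-defined function, so $\Gamma$ is an MCM.
\end{lemma}

\begin{proof}
Every world contains exactly one decision atom, by \ax{AtLeast} and \ax{AtMost}. Suppose that $s_a=s_{a'}$. In the infinite-variable case, $a=a'$. In the finite-variable case, $h(a,b)$ and $h(a',b)$ lie in one row, and both contain $\cn{s_a}$ by \eqref{eq:atoms}. By \ax{Funct}, they contain the same decision atom.\qed
\end{proof}

\begin{lemma}[Truth lemma]\label{lem:truth}
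For every formula $\psi$ whose input variables are in $X$, and all $a,b\in A$,
\[
(\Gamma,s_a,f_b)\models\psi\iff\psi\in h(a,b).
\]
\end{lemma}

\begin{proof}
By induction on $\psi$. For input variables this is \eqref{eq:atoms}, and for decision atoms it is the definition of $f_b$. The Boolean cases hold because $h(a,b)$ is maximal consistent. Next,
\begin{align*}
(\Gamma,s_a,f_b)\models\BI\chi
&\iff \chi\in h(a',b)\text{ for all }a'\in A &&\text{(induction)}\\
&\iff \chi\in w\text{ for all }w\in\row(h(a,b)) &&\text{(Lemma~\ref{lem:bits})}\\
&\iff \BI\chi\in h(a,b) &&\text{(Lemma~\ref{lem:can}(a)).}
\end{align*}
For $\BF\chi$, use the same three lines with $h(a,b')$ and $\col(h(a,b))$.\qed
\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
If $\atm_0$ is finite, then $\plc$ is sound and complete for $\mathbf{MCM}$. If $\atm_0$ is countably infinite, then $\wplc$ is sound and complete for $\mathbf{MCM}$.
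\end{theorem}

\begin{proof}
For soundness, the two boxes quantify universally over the two coordinates of $S\times\Phi$, which accounts for the S5 principles and \ax{Comm}. \ax{AtLeast} and \ax{AtMost} hold because $f(s)$ is a single value. \ax{Indep} holds because the truth of $p$ does not depend on $f$, and \ax{Funct} because $\cn{Y}$ is true only at the instance $Y$.

For completeness, let $\phi$ be consistent and build $\Gamma$ as above. For $a=(w_0,0)$ we have $h(a,a)=w_0$, so $(\Gamma,s_a,f_a)\models\phi$ by Lemma~\ref{lem:truth}. Thus every consistent formula is satisfiable, and so every valid formula is provable.\qed
\end{proof}

\begin{remark}
The same proof gives a model for a consistent \emph{set} of formulas, provided that $\atm_0$ is finite or that infinitely many input variables do not occur in the set. The proviso cannot be dropped. For infinite $\atm_0$ and $|\val|\geq 2$, every finite subset of $\{\BI p:p\in\atm_0\}\cup\{\tv{x},\neg\BI\tv{x}\}$ has a model with two instances, so the set is consistent. It has no model, since its first part forces $S=\{\atm_0\}$.
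\end{remark}

\section{Applications}\label{sec:app}

In \cite{LL}, finite models and a Kripke semantics are steps towards completeness. Theorem~\ref{thm:main} used neither, and we now obtain them as consequences.

\subsection{Small Models and Complexity}

If $\atm_0$ is finite, every MCM is finite. In the other case, we apply our construction to the filtration of \cite[Theorem 4]{LL}.

\begin{theorem}\label{thm:small}
Let $\atm_0$ be countably infinite. A consistent formula $\phi$ with $n$ subformulas is satisfied in an MCM with at most $2^{n+1}|\val|$ instances and at most as many classifiers.
\end{theorem}

\begin{proof}
Let $\Sigma$ consist of the subformulas of $\phi$ and the decision atoms. Put $W'=\{w\cap\Sigma:w\in W\}$, so that $|W'|\leq 2^n|\val|$. Place two members of $W'$ in the same row if they contain the same formulas $\BI\psi$. Place them in the same column if they contain the same formulas $\BF\psi$ and the same input variables. By Lemma~\ref{lem:can}(a,b) and \ax{Indep}, the map $w\mapsto w\cap\Sigma$ sends rows into rows and columns into columns. Hence \eqref{eq:meet} holds in $W'$.

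Lemma~\ref{lem:can}(a) also holds in $W'$ for $\blacksquare\psi\in\Sigma$. Indeed, if $\blacksquare\psi\in u\cap\Sigma$, then every member of the corresponding row or column contains $\blacksquare\psi$, and so contains $\psi$ by \ax{T}. If $\blacksquare\psi\notin u$, there is $v\in W$ with $u\RB v$ and $\psi\notin v$, and $v\cap\Sigma$ is the required witness.

Finally, each member of $W'$ contains exactly one decision atom and respects the Boolean connectives within $\Sigma$, and the members of a column agree on $X$. In the infinite-variable case, Sections~\ref{sec:bits} and~\ref{sec:model} use no other properties of worlds. They therefore apply to $W'$, with Lemma~\ref{lem:truth} restricted to $\psi\in\Sigma$. The resulting model of $\phi$ has its instances and its classifiers indexed by $W'\times\{0,1\}$.\qed
\end{proof}

This yields the upper bound of \cite[Theorem 7]{LL} without a reduction to $\mathrm{S5}^2$.

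\begin{corollary}
For countably infinite $\atm_0$, satisfiability of $\mathcal{L}$-formulas relative to $\mathbf{MCM}$ is in NEXPTIME.
\end{corollary}

\begin{proof}
Guess a table of output values within the bounds of Theorem~\ref{thm:small} and, for each of its columns, a set of input variables of $\phi$. Evaluate $\phi$ at every entry, in time polynomial in the sizes of the table and of $\phi$, and accept if it is true somewhere. By soundness and Theorem~\ref{thm:small}, some guess succeeds if $\phi$ is satisfiable. Conversely, a successful guess becomes an MCM satisfying $\phi$ once each column receives a fresh input variable of its own.\qed
\end{proof}

\subsection{Alternative Kripke Semantics}\label{sec:kripke}

A \emph{quasi-MDM} \cite{LL} is a Kripke model for $\mathcal{L}$ with two commuting equivalence relations $\RI$ and $\RF$, in which each point satisfies exactly one decision atom and $\RF$-related points agree on $\atm_0$. It is a \emph{multi-decision model} (MDM) if, in addition, $\RI$-related points that agree on $\atm_0$ also agree on $\dec$.

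\begin{corollary}\label{cor:kripke}
For every formula $\phi$, the following are equivalent: (i) $\phi$ is consistent; (ii) $\phi$ is satisfiable in an MCM; (iii) $\phi$ is satisfiable in a finite MDM; (iv) $\phi$ is satisfiable in an MDM. If $\atm_0$ is infinite, ``MDM'' may be replaced by ``quasi-MDM'' in (iii) and (iv).
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the equivalence of (i) and (ii). By Theorems~\ref{thm:main} and~\ref{thm:small}, a consistent formula holds in a finite MCM $(S,\Phi)$. This is a finite MDM on $S\times\Phi$, where $\RI$ is equality of classifiers, $\RF$ is equality of instances, and the valuation at $(s,f)$ is $s\cup\{\tv{f(s)}\}$. So (i) implies (iii), which implies (iv), and likewise for quasi-MDMs. Finally, the conditions defining quasi-MDMs validate all principles of Table~\ref{tab:ax} other than \ax{Funct}, and for finite $\atm_0$ the extra condition on MDMs validates \ax{Funct}. So (iv) implies (i) in both versions.\qed
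\end{proof}

Corollary~\ref{cor:kripke} contains Theorems 1 and 2 of \cite{LL}. It also contains Theorems 3--5 of \cite{LL} in the infinite-variable case, which is where they are used. The proof of Theorem 3 there passes from a finite quasi-MDM to an MDM by keeping the frame and giving each point its own fresh variable. But then distinct $\RF$-related points no longer agree on $\atm_0$. The next example shows why new points may be needed.

\begin{example}
Take a quasi-MDM with two points $u,v$, both relations universal, $\tv{0}$ true at $u$ and $\tv{1}$ true at $v$. No valuation of the input variables makes it an MDM: $u$ and $v$ would have to agree on $\atm_0$, and hence on $\dec$. Our construction instead produces the MCM of Figure~\ref{fig:bits}, with each entry $u$ read as $0$ and each entry $v$ as $1$.
\end{example}

\section{Conclusion}

We have proved the completeness of $\plc$ and $\wplc$ by building a multi-classifier model directly from maximal consistent sets. Two copies of each set are enough to obtain a product. The finite-variable and infinite-variable cases then differ only in the reason why classifiers are functions: \ax{Funct} in the first, unused variables in the second. The construction relies on there being just two dimensions, and we have not addressed the multi-agent extension proposed in \cite{LL}.

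\end{document}
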